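\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}

\title[The most profitable static arbitrage among vanilla calls]{The most profitable static arbitrage among vanilla calls can change exponentially often and is P-hard to find}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neufeld and Sester proved that one neural network can return a nearly optimal static arbitrage strategy under all market conditions. We show that at high accuracy such a ReLU network must be very deep or very wide. This holds already for $N$ frictionless calls on one stock with one maturity, unit position limits, and fixed, equally spaced strikes. For $N=45m+36$ we construct call prices for which the maximal arbitrage profit has $2^m$ affine pieces as a function of the stock price alone. Every trading rule that stays within $4^{-m}/(70N^2)$ of this profit switches at least $2^{m-1}$ times between buying and selling one particular call. In terms of the accuracy, this number is the largest possible up to a logarithmic factor. A ReLU network of depth $L$ and width $W$ attaining this accuracy satisfies $L\log(4W)=\Omega(N)$. Moreover, finding a $2^{-N}$-optimal strategy is P-hard, and if the strikes are part of the input, deciding whether arbitrage of a prescribed magnitude exists is P-complete. Our technical result is that a chain of calls can evaluate an iteration of maps $x\mapsto|x|-d_j$ which is encoded in its prices.
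\end{abstract}

\maketitle

\section{Introduction}

Call options on one stock with one maturity form the simplest market in which static arbitrage is studied. Whether such a market admits arbitrage can be read off from the prices of call spreads and butterflies, see Carr and Madan (2005) and Davis and Hobson (2007). A trader with position limits has a further problem. Different butterflies compete for the same options, and she has to select the most profitable combination.

Neufeld, Papapantoleon, and Xiang (2023) compute model-free price bounds and arbitrage strategies by cutting-plane methods. Cohen, Reisinger, and Wang (2020) remove arbitrage from call prices by a smallest change in the $\ell^1$-norm, which is a problem of the dual type. Neufeld and Sester (2023) propose to replace the repeated solution of such programs by one neural network, since a trained network can be evaluated very quickly. Their Proposition~2.7 provides a network which is optimal up to any prescribed error for all strikes and prices. Their Theorem~2.6 provides, for $0<\delta<\varepsilon$, a network which earns $\delta$ whenever it is possible to earn $\varepsilon$. Both results rest on universal approximation, so one hidden layer suffices, but neither bounds the number of neurons.

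In this paper we ask whether these networks can be both small and shallow, as their use for fast execution requires. For one chain of calls with fixed, equally spaced strikes this seems plausible. The feasible set is a fixed polyhedron described by second differences, and one hidden layer of $O(N)$ neurons finds \emph{some} arbitrage whenever there is one (Remark~\ref{rem_easy}).

We show that the answer is negative at high accuracy. In Theorem~\ref{thm_example} all option quotes are frozen and only the stock price moves, yet the optimal strategy changes exponentially often in the number $N$ of calls. At accuracy $\eta$, a chain of $O(\log(1/\eta))$ calls forces $\Omega(\eta^{-1/2}/\log(1/\eta))$ reversals of one position, whereas no chain of any length forces more than $O(\eta^{-1/2})$ (Proposition~\ref{prop_upper}). As a consequence, the guarantees of Neufeld and Sester with an exponentially small error require exponential width at every fixed depth, for every piecewise polynomial activation. For ReLU networks of polynomial width they require depth $\Omega(N/\log N)$ (Theorem~\ref{thm_depth}). Theorem~\ref{thm_P} extends the obstruction to parallel computation in general by proving P-hardness. The same holds for univariate least-absolute-deviation convex regression. These are worst-case statements about exponentially fine accuracy, and they do not exclude good performance at the accuracy of a price tick.

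The closest earlier results concern parametric optimization. Murty (1980) constructs parametric linear programs with exponentially many breakpoints. G\"artner, Helbling, Ota, and Takahashi (2013) achieve this with two variables per inequality, using the cube of Klee and Minty (1972). G\"artner, Jaggi, and Maria (2012) and Mairal and Yu (2012) obtain exponentially long solution paths for support vector machines and for the Lasso. Dobkin, Lipton, and Reiss (1979) prove that general linear programming is P-hard. In these works the constraint matrix or the high-dimensional design is chosen for the purpose. With equally spaced strikes the constraints are prescribed and only the prices can be chosen. To our knowledge, neither an exponential path nor P-hardness was known for this program.

Several ingredients are borrowed. The iteration $x\mapsto|x|-d_j$ is of Klee--Minty type. We count the oscillations of a network as in Telgarsky (2016), and the link between breakpoints and parallel time goes back to Mulmuley (1999). The relation between iterated tent maps and the parabola is the one used by Yarotsky (2017). Storing the wires of a circuit in the digits of one number follows Karloff and Ruzzo (1989). The new step is Theorem~\ref{thm_main}, which realizes the iteration inside a chain of calls.

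Section~\ref{sec_results} describes the market and states the main results. Section~\ref{sec_fold} constructs the markets behind them and states the technical result. Section~\ref{sec_proofs} contains the proofs.

\section{Limits to the detection of optimal arbitrage strategies}\label{sec_results}

\subsection{Setting}
The value $S$ of a stock at maturity lies in a prediction set $\mathcal S$, which is either $[0,\infty)$ or $[0,\overline S]$ for a fixed rational $\overline S\ge1$. There are $N$ calls with strikes $K=(K_0,\dots,K_{N-1})\in[0,1]^N$ and prices $\pi\in[0,1]^N$. A call with strike $0$ is the stock itself. A strategy consists of cash $a\ge\underline a$, where $\underline a\le0$ is a fixed rational number, and net positions $h\in[-1,1]^N$. We set
\begin{align*}
\Gamma(K)&:=\Big\{(a,h)\in[\underline a,\infty)\times[-1,1]^N~\Big|~a+\sum_ih_i(S-K_i)^+\ge0\text{ for all }S\in\mathcal S\Big\},\\
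f(\pi,a,h)&:=a+\sum_ih_i\pi_i,\qquad V(K,\pi):=\min_{(a,h)\in\Gamma(K)}f(\pi,a,h).
\end{align*}
This is the setting of Neufeld and Sester (2023) with one stock, equal bid and ask prices, and position limit $1$. Their assumptions hold when $\mathcal S$ is bounded. The payoff constraint only has to be checked at $0$, at the strikes, and at $\overline S$, where the last condition becomes $\sum_ih_i\ge0$ if $\mathcal S=[0,\infty)$. Hence $V$ is the value of a linear program with at most $3N+3$ constraints.

\begin{defn}
A strategy $(a,h)\in\Gamma(K)$ is an \emph{arbitrage of magnitude} $\varepsilon>0$ if $f(\pi,a,h)\le-\varepsilon$. It is \emph{$\eta$-optimal} if $f(\pi,a,h)\le V(K,\pi)+\eta$.
\end{defn}

\subsection*{Neural networks}
A network of \emph{depth} $L$ is a map $A_L\circ\varphi\circ A_{L-1}\circ\dots\circ\varphi\circ A_0$, where the $A_\ell$ are affine with arbitrary real coefficients and $\varphi:\R\to\R$ acts componentwise. Its \emph{width} $W$ is the largest dimension of its $L$ hidden layers. For $q,D\in\N$ we say that $\varphi$ is of \emph{type} $(q,D)$ if it is continuous and $\R$ splits into $q$ intervals on each of which $\varphi$ is a polynomial of degree at most $D$. The ReLU function is of type $(2,1)$.

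The networks of Neufeld and Sester read strikes, bids, and asks, and return long and short positions separately. Fixing the strikes, equating bids and asks, and netting the positions changes neither depth nor width. Our lower bounds therefore apply to them.

\subsection{Main results}
For $m\in\N$ we use throughout the notation
\begin{equation}\label{eq_notation}
T:=45m+35,\qquad N:=T+1,\qquad K^{\rm eq}_i:=\frac iT,\qquad i_*:=45m-15,\qquad\eta_N:=\frac{4^{-m}}{70N^2}.
\end{equation}
Our first result describes what can happen when the stock moves and the option quotes do not.

\begin{thm}[Exponentially many reversals]\label{thm_example}
Let $m\ge2$ and $K=K^{\rm eq}$. There exist call prices $\pi_1,\dots,\pi_T\in[0,1]$ and an interval $I\subset[0,1]$ of stock prices with the following properties.
\begin{itemize}
\item[(i)] The map $I\ni\pi_0\mapsto V(K,\pi)$ is the piecewise affine interpolant of a strictly concave quadratic function at $2^m+1$ equally spaced nodes. In particular, it has exactly $2^m$ affine pieces.
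\item[(ii)] There is an increasing sequence $\pi_0^{(k)}\in I$, $k=0,\dots,2^{m-1}$, such that at the stock price $\pi_0^{(k)}$ every $\eta_N$-optimal strategy satisfies $(-1)^kh_{i_*}>0$.
\end{itemize}
\end{thm}

Since $\Gamma(K)$ has at most $2^{3N+3}$ vertices, the growth in (i) is optimal up to the constant in the exponent. The number of reversals in (ii) is
\[
2^{m-1}=\frac1{N\sqrt{280\,\eta_N}},\qquad\text{where }N=O(\log(1/\eta_N)).
\]
By the next result, this is optimal up to the logarithmic factor.

\begin{prop}[Upper bound along one quote]\label{prop_upper}
Consider any number of calls with any strikes, fix all prices except $\pi_i$, and let $\eta>0$. Then there is a continuous map which assigns an $\eta$-optimal strategy to every $\pi_i\in[0,1]$ and has at most $\lceil3/\sqrt\eta\,\rceil$ affine pieces.
\end{prop}

Our second result bounds the networks in Theorem~2.6 of Neufeld and Sester (2023) from below. It also covers their Proposition~2.7, since a network whose output is always $\eta_N$-optimal satisfies its hypothesis.

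\begin{thm}[Depth and width of a detector]\label{thm_depth}
Let $m\ge2$ and $K=K^{\rm eq}$. There is some $\varepsilon_N\in[1/N,2/N]$ such that the following holds. Let $\NN:\R^N\to\R^{1+N}$ be a network of depth $L$ and width $W$ with an activation of type $(q,D)$. Assume that $\NN(\pi)$ is an arbitrage of magnitude $\varepsilon_N-\eta_N$ for every $\pi\in[0,1]^N$ which admits an arbitrage of magnitude $\varepsilon_N$. Then
\[
(2qW)^L\,D^{L(L+1)/2}\ge2^m/6.
\]
In particular, a ReLU network satisfies $L\log_2(4W)\ge N/45-4$.
\end{thm}

\begin{rem}[Finding some arbitrage is easy]\label{rem_easy}
Let $\mathcal S=[0,1]$ and $K=K^{\rm eq}$. Every strategy with nonnegative payoff is a nonnegative combination of $N+2$ portfolios $\zeta_l$. These are the $N$ portfolios paying the hat functions of the strike grid, and a long and a short call with strike $1$. For small $\kappa>0$, the ReLU network $\pi\mapsto\kappa\sum_l(-f(\pi,\zeta_l))^+\zeta_l$ maps $[0,1]^N$ into $\Gamma(K)$. Its output has a negative price whenever arbitrage exists. Thus the difficulty in Theorem~\ref{thm_depth} comes from the amount that has to be earned.
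\end{rem}

Our third result does not refer to networks. By a \emph{circuit} we mean a Boolean circuit of NAND gates together with the values of its inputs. Deciding whether a circuit outputs \emph{true} is P-complete under logarithmic-space reductions, see Greenlaw, Hoover, and Ruzzo (1995). Unless $\mathrm{NC}=\mathrm P$, no P-hard problem can be solved in polylogarithmic time by polynomially many processors. All numbers are given as fractions in binary.

\begin{thm}[P-hardness]\label{thm_P}~
\begin{itemize}
\item[(i)] Given strikes $K$, prices $\pi$, and $\varepsilon>0$, it is P-complete to decide whether an arbitrage of magnitude $\varepsilon$ exists.
\item[(ii)] From a circuit one can compute in logarithmic space some $m\in\N$ and $\pi\in[0,1]^N$ such that, for $K=K^{\rm eq}$, every $2^{-N}$-optimal strategy satisfies $h_{i_*}\ge1/80$ if the circuit outputs true, and $h_{i_*}\le-1/80$ otherwise.
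\item[(iii)] For the prices in (ii), a unique convex sequence $(c_0,\dots,c_T)$ minimizes $\sum_i|c_i-\pi_i|$. It satisfies $c_{i_*+5}=\pi_{i_*+5}$ if and only if the circuit outputs true. Hence exact least-absolute-deviation convex regression on equally spaced points is P-hard.
\end{itemize}
\end{thm}

The hard instances in (i) have distinct strikes, each within $3/(4T)$ of its value in $K^{\rm eq}$. We do not prove (i) for exactly equally spaced strikes.

\begin{rem}[Other activation functions]
Theorem~\ref{thm_depth} needs some restriction on $\varphi$, because Maiorov and Pinkus (1999) construct an activation for which two hidden layers of fixed size are universal. For the usual smooth activations, Theorem~\ref{thm_P}~(ii) gives a conditional bound. Let $\varphi$ be Lipschitz and computable to $b$ bits on $b$-bit inputs by Boolean circuits of size $b^{O(1)}$ and depth $(\log b)^{O(1)}$, as is the case for $\tanh$. Consider networks of polynomial width and polylogarithmic depth with weights bounded by $2^{N^{O(1)}}$. Rounding all weights and intermediate values to polynomially many bits changes the output by less than $1/100$. If such networks were $2^{-N}$-optimal for $K^{\rm eq}$ and all prices, every problem in P would therefore have non-uniform Boolean circuits of polynomial size and polylogarithmic depth.
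\end{rem}

\section{A class of markets that iterate absolute values}\label{sec_fold}

The dual of the program $V$ fits a convex curve to the quotes in the $\ell^1$-norm. One may picture this curve as a chain of straight rods. A quote far from the curve pulls on it with a unit force, and a quote on the curve acts as a pivot.

We use blocks of $45$ strikes, each with two pivots of equal height $b$ at the local positions $30$ and $35$. Suppose that the curve enters a block at height $b+z$. If $z<0$, it runs straight through the first pivot and passes above the second. If $z>0$, it bends at position $33$ and runs through both. In either case it leaves at height $b+|z|/2$. The remaining quotes are chosen so that this curve is optimal.

\subsection{Setting}
Let $m\in\N$, recall \eqref{eq_notation}, and fix parameters
\[
x\in[-1,1],\qquad d_1,\dots,d_m\in[0,1],\qquad w_0,\dots,w_m\in[0,\tfrac1{20}],\qquad\rho\in[0,1].
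\]
For $j=1,\dots,m$ define
\begin{equation}\label{eq_iteration}
x_1:=x,\quad x_{j+1}:=|x_j|-d_j,\qquad\qquad b_1:=0,\quad b_{j+1}:=b_j+2^{-j}d_j.
\end{equation}
Then $|x_j|\le1$ and $0\le b_j\le1-2^{1-j}$ for all $j\le m+1$. Let $\sigma_j:=1$ if $x_j\ge0$ and $\sigma_j:=-1$ otherwise.

We write each index $i\in\{1,\dots,T\}$ as $i=[j,t]:=45(j-1)+t$, with \emph{block} $j\in\{1,\dots,m+1\}$ and \emph{local position} $t\in\{1,\dots,45\}$. The last block ends at $T=[m+1,35]$, and $i_*=[m,30]$. We also use the notation $[j,t]$ for real $t\in[0,45]$. The strikes are $K_i:=k_i/T$, where
\[
k_{[j,t]}:=[j,t]+\tfrac34-15w_{j-1}\quad\text{for }t\in\{1,3\},\qquad k_i:=i\quad\text{for all other }i\in\{0,\dots,T\}.
\]
They are strictly increasing, and $K=K^{\rm eq}$ if all $w_j$ equal $1/20$.

The \emph{pivots} are the indices $0$, $T$, $[j,30]$ for $j\le m+1$, and $[j,35]$ for $j\le m$. There we set
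\[
\beta_0:=x,\qquad\beta_T:=0,\qquad\beta_{[j,30]}:=b_j\quad(j\le m+1),\qquad\beta_{[j,35]}:=b_j\quad(j\le m).
\]
At the other $43m+33$ indices we set
\[
\beta_{[j,t]}:=-2e_t-\rho\,\mathbf 1_{\{[j,t]=1\}},\qquad\text{where }e_t:=\begin{cases}(-1)^t&\text{if }5\le t\le32,\\-(-1)^t&\text{otherwise.}\end{cases}
\]
Let $\mu_0$ be the uniform distribution on the $m+3$ points of $J:=\{0,45,\dots,45m\}\cup\{T-2,T\}$. The prices are
\begin{equation}\label{eq_prices}
\pi_i:=\frac1T\int(s-k_i)^+\,\mu_0(ds)+\frac{\beta_i}{T^2},\qquad i=0,\dots,T.
\end{equation}
We have $\pi_T=0$. For $i<T$ the integral lies in $[\frac1{m+3},T-\frac T{m+3}]$. Since $|\beta_i|\le3$ and $T\ge3(m+3)$, it follows that $\pi\in[0,1]^N$. The parameter $x$ enters only the stock price $\pi_0$, and $\rho$ enters only $\pi_1$.

\begin{asu}\label{asu_F}
The numbers defined by $F_{m+1}:=0$ and
\begin{equation}\label{eq_F}
F_j:=w_j+\tfrac12\sigma_{j+1}F_{j+1},\qquad j=m,\dots,1,
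\end{equation}
lie in $[0,1/10]$.
\end{asu}

\begin{rem}\label{rem_F}
If all $w_j$ equal $1/20$, then $F_m=1/20$, and backward induction gives $0<F_j<1/10$ for all $j\le m$. In this case Assumption~\ref{asu_F} holds for all $x$ and $d_1,\dots,d_m$.
\end{rem}

\begin{thm}[A chain of calls evaluates the iteration]\label{thm_main}
Under Assumption~\ref{asu_F} the following holds.
\begin{itemize}
\item[(i)] The value of the market is given by
\begin{equation}\label{eq_value}
T^2V(K,\pi)=-(86m+66)-\rho+\sum_{j=1}^mb_j+\frac x2-\sum_{j=0}^m2^{-j}w_jx_{j+1}.
\end{equation}
\item[(ii)] Let all $w_j$ equal $1/20$ and let $x_m\ne0$. Set $h_*:=13/40$ if $x_m>0$ and $h_*:=-1/40$ if $x_m<0$. Then every $\eta$-optimal strategy $(a',h')$ satisfies
\[
|h'_{i_*}-h_*|\le\frac{7\cdot2^{m-1}T^2\eta}{|x_m|}.
\]
\item[(iii)] Under the conditions of (ii), a unique convex sequence $c$ minimizes $\sum_i|c_i-\pi_i|$, and $c_{i_*+5}=\pi_{i_*+5}$ if and only if $x_m>0$.
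\end{itemize}
\end{thm}

\section{Proofs and auxiliary results}\label{sec_proofs}

\subsection{Proofs of Section~\ref{sec_results}}
We first derive the main results from Theorem~\ref{thm_main}. Summing the identities $x_j^2=(x_{j+1}+d_j)^2$ gives
\begin{equation}\label{eq_telescope}
2\sum_{j=1}^md_jx_{j+1}=x^2-x_{m+1}^2-\sum_{j=1}^md_j^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_example}]
Take $d_j=2^{-j}$ and $w_j=1/20$ for all $j$, and fix any $\rho\in[0,1]$. The stock price is an increasing affine function of $x\in[-1,1]$, and we let $I$ be its range. By induction on $j\ge2$, the function $x\mapsto x_j$ equals $(-1)^k2^{1-j}$ at the points $-1+k2^{2-j}$, $k=0,\dots,2^{j-1}$, and is affine with slope $\pm1$ between consecutive points. By \eqref{eq_value} and \eqref{eq_telescope},
\begin{equation}\label{eq_parabola}
T^2V(K,\pi)=C_m-\rho+\frac{9x}{20}-\frac{x^2-x_{m+1}^2}{40},
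\end{equation}
where $C_m$ depends only on $m$. At the nodes $-1+k2^{1-m}$ we have $x_{m+1}^2=4^{-m}$. Between consecutive nodes, $x^2-x_{m+1}^2$ is affine. This proves (i).

At $\xi_k:=-1+k2^{2-m}$, $k=0,\dots,2^{m-1}$, we have $x_m=(-1)^k2^{1-m}$. For $\eta=\eta_N$ the bound in Theorem~\ref{thm_main}~(ii) is then $7\cdot4^{m-1}T^2\eta_N<1/40$. Hence the position in call $i_*$ has the sign of $h_*$, which is $(-1)^k$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_upper}]
Write $t=\pi_i$ and $\Phi_t(a,h):=f(\pi,a,h)+\frac\eta2h_i^2$. Let $\zeta(t)$ minimize $\Phi_t$ over $\Gamma(K)$, and let $s(t)$ be its position in call $i$. Since $\Gamma(K)$ is convex,
\[
\Phi_t(\zeta(t'))-\Phi_t(\zeta(t))\ge\tfrac\eta2(s(t)-s(t'))^2.
\]
Adding the same inequality with $t$ and $t'$ exchanged gives $(t'-t)(s(t)-s(t'))\ge\eta(s(t)-s(t'))^2$. Thus $s$ is continuous and nonincreasing, and $t-s(t)$ increases by at most $3$ on $[0,1]$.

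Let $k:=\lceil3/\sqrt\eta\,\rceil$. Split $[0,1]$ into $k$ intervals on each of which $t-s(t)$ increases by at most $3/k$. If $t$ lies in one of them and $t'$ is either of its endpoints, then optimality of $\zeta(t')$ for $\Phi_{t'}$ gives
\[
\Phi_t(\zeta(t'))-\Phi_t(\zeta(t))\le|t-t'|\,|s(t)-s(t')|\le\tfrac14(3/k)^2\le\eta/4.
\]
As $f\le\Phi_t\le f+\eta/2$, both endpoint strategies are $\eta$-optimal at $t$, and so are their convex combinations. Linear interpolation between the endpoint strategies gives the required map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_depth}]
In the proof of Theorem~\ref{thm_example}, let $\rho$ depend on $x$ through
\[
\rho(x):=\tfrac12+\tfrac9{20}x-\tfrac1{40}x^2\in[0,1].
\]
This defines a curve $x\mapsto\pi(x)\in[0,1]^N$ of degree $2$. Every $\xi_k$ is a node, so by \eqref{eq_parabola} the value $V(K,\pi(\xi_k))=:-\varepsilon_N$ does not depend on $k$. Evaluating \eqref{eq_value} at $x=1$, where $x_{j+1}=2^{-j}$, gives
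\[
T\le85m+66\le T^2\varepsilon_N\le86m+67\le2T-3.
\]
Hence $\varepsilon_N\in[1/N,2/N]$. By hypothesis, $\NN(\pi(\xi_k))$ is $\eta_N$-optimal. Let $\psi(x)$ be the position of $\NN(\pi(x))$ in call $i_*$. The proof of Theorem~\ref{thm_example}~(ii) holds for every $\rho$, so $(-1)^k\psi(\xi_k)>0$ for all $k$.

We now count pieces. Suppose that $[-1,1]$ splits into $P_{\ell-1}$ intervals on which all outputs of layer $\ell-1$ are polynomials in $x$ of degree at most $2D^{\ell-1}$. For the input layer this holds with $P_0=1$. On such an interval, the input of each neuron of layer $\ell$ is either constant or meets each of the $q-1$ breakpoints of $\varphi$ at most $2D^{\ell-1}$ times. The supposition therefore holds for layer $\ell$ with
\[
P_\ell\le\big(1+2(q-1)WD^{\ell-1}\big)P_{\ell-1}\le2qWD^{\ell-1}P_{\ell-1}.
\]
On each of the final $P_L$ intervals, $\psi$ has degree at most $2D^L$. Since its signs alternate, such an interval contains at most $2D^L+1\le3D^L$ of the points $\xi_k$. Thus $2^{m-1}\le3(2qW)^LD^{L(L+1)/2}$. The bound for ReLU networks follows with $q=2$, $D=1$, and $m=(N-36)/45$.
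\end{proof}

For Theorem~\ref{thm_P} we show that three steps of \eqref{eq_iteration} evaluate one gate. We encode \emph{true} as $1$ and \emph{false} as $-1$.

\begin{lem}\label{lem_circuit}
Consider a circuit with $n$ nodes, inputs included, and output $\tau\in\{\pm1\}$. Let $\gamma:=16^{-n-1}$. One can compute in logarithmic space numbers $x\in[-1,1]$ and $d_1,\dots,d_{3n}\in[0,1]$ with $O(n)$ bits such that
\[
|x_j|\ge4\gamma\quad(j\le3n),\qquad\operatorname{sign}x_{3n-2}=\tau,\qquad x_{3n+1}=\gamma\,(\tfrac32-\tau).
\]
\end{lem}

\begin{proof}
As usual, the nodes are given in topological order with the output last. Let $\tau_k$ be the value of node $k$, and let $\omega_{lk}$ be the number of wires from $l$ to $k$. Set $\alpha_k:=\tau_k$ for an input and $\alpha_k:=1$ for a gate. For $k\le n$ we then have
\[
v_k:=\alpha_k-\sum_{l<k}\omega_{lk}\tau_l\in\{-1,1,3\},\qquad\tau_k=\operatorname{sign}v_k.
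\]
Add a node $n+1$ with $\alpha_{n+1}=1$ and a single wire from node $n$. With $B_k:=16^{n+1-k}$, define
\[
X_k:=\sum_{i=k}^{n+1}\Big(\alpha_i-\sum_{l<k}\omega_{li}\tau_l\Big)B_i,\qquad Y_k:=X_k+\tfrac12B_k,\qquad E_k:=\sum_{i>k}\omega_{ki}B_i\in[0,B_k].
\]
For $k\le n$ write $X_k=v_kB_k+R_k$, so that $X_{k+1}=R_k-\tau_kE_k$. The coefficient of each $B_i$ in each $X_k$ has modulus at most $3$, and $\sum_{i>k}B_i\le B_k/15$. Hence both $R_k+\frac12B_k$ and $X_{k+1}+\frac12B_k$ lie in $[\frac3{10}B_k,\frac7{10}B_k]$. It follows that $\operatorname{sign}Y_k=\tau_k$. Since $|v_k|-2=\pm1$, we also obtain
\begin{align*}
Y_k'&:=|Y_k|-(2B_k+E_k)=(|v_k|-2)B_k+\tau_k\big(X_{k+1}+\tfrac12B_k\big),\\
Y_k''&:=|Y_k'|-B_k=\pm\big(X_{k+1}+\tfrac12B_k\big),\\
Y_{k+1}&\phantom{:}=|Y_k''|-\tfrac12(B_k-B_{k+1}).
\end{align*}
Each of $Y_k,Y_k',Y_k''$ has modulus at least $\frac3{10}B_k\ge4$, and $Y_{n+1}=\frac32-\tau$. We therefore take
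\[
x:=\gamma Y_1,\qquad(d_{3k-2},d_{3k-1},d_{3k}):=\gamma\,\big(2B_k+E_k,\;B_k,\;\tfrac12(B_k-B_{k+1})\big).
\]
These numbers lie in the stated ranges. They are explicit sums which involve only the wiring and the inputs, so they are computable in logarithmic space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_P}]
(i) The problem is a linear program of polynomial size and hence belongs to P (Khachiyan, 1979). For hardness, take $m=3n$ and $x,d_1,\dots,d_m$ from Lemma~\ref{lem_circuit}. We choose the weights so that the unknown intermediate iterates cancel in \eqref{eq_value}. Let
\[
\lambda:=2^{-m}/20,\qquad\rho:=0,\qquad w_0:=0,\qquad w_j:=\lambda2^jd_j\in[0,\tfrac1{20}]\quad(1\le j\le m).
\]
Backward induction in \eqref{eq_F}, using $d_j+x_{j+1}=|x_j|$, gives
\[
F_j=\lambda2^j\big(|x_j|-\sigma_{j+1}\cdots\sigma_m\,x_{m+1}\big),\qquad1\le j\le m,
\]
where the product is empty for $j=m$. Since $|x_{m+1}|\le\frac52\gamma\le|x_j|\le1$, Assumption~\ref{asu_F} holds. By \eqref{eq_value} and \eqref{eq_telescope},
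\[
T^2V(K,\pi)=C+\frac\lambda2x_{m+1}^2,\qquad C:=-(86m+66)+\sum_{j=1}^mb_j+\frac x2-\frac\lambda2\Big(x^2-\sum_{j=1}^md_j^2\Big)<-1.
\]
Set $\varepsilon:=-T^{-2}(C+\lambda\gamma^2/2)>0$. An arbitrage of magnitude $\varepsilon$ exists if and only if $|x_{m+1}|\le\gamma$, that is, if and only if $\tau=1$. The definitions of $K$, $\pi$, and $\varepsilon$ do not involve $x_2,\dots,x_{m+1}$. They use a bounded number of rounds of iterated addition and of multiplication of two numbers, which can be carried out in logarithmic space.

(ii) Take $m=3n-2$, use $x,d_1,\dots,d_m$ from Lemma~\ref{lem_circuit}, and let $\rho=0$ and all $w_j=1/20$. Then $\operatorname{sign}x_m=\tau$, $|x_m|\ge4\gamma$, and $N=135n-54\ge81n$. For $\eta=2^{-N}$ the bound in Theorem~\ref{thm_main}~(ii) is at most
\[
7\cdot2^{7n-1}T^2\,2^{-N}\le4N^2\,2^{-9N/10}<1/80.
\]
As $\tau h_*\ge1/40$, the claim follows.

(iii) This is Theorem~\ref{thm_main}~(iii) for the market in (ii).
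\end{proof}

\subsection{Proofs of Section~\ref{sec_fold}}
We prove Theorem~\ref{thm_main} by writing down an optimal payoff $g$ and an optimal correction $p$ of the price curve. We work in the variable $s=TS$. The \emph{jump} of a continuous piecewise affine function at a point is its right slope minus its left slope.

\subsubsection{Auxiliary results}
The first lemma is complementary slackness in the form we need.

\begin{lem}\label{lem_certificate}
Let $\pi$ be given by \eqref{eq_prices} for some $\beta\in\R^N$. Let $h\in[-1,1]^N$ be such that $g(s):=\sum_ih_i(s-k_i)^+$ is nonnegative on $\R$ and vanishes on $J$. Let $p:\R\to\R$ be continuous and piecewise affine, constant on $(-\infty,0]$, and zero on $[T,\infty)$. Assume that
\begin{itemize}
\item[(a)] the jumps of $p$ on $J$ have modulus at most $1$, and every nonzero jump of $p$ outside $J$ is positive and located at a zero of $g$;
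\item[(b)] $h_i\,(p(k_i)-\beta_i)=|p(k_i)-\beta_i|$ for all $i$.
\end{itemize}
Then $(0,h)$ is optimal and $T^2V(K,\pi)=\sum_ih_i\beta_i$. Moreover, the numbers $c_i:=\pi_i+T^{-2}(p(k_i)-\beta_i)$ are the values of a convex function at the strikes, and $\sum_i|c_i-\pi_i|=-V(K,\pi)$.
\end{lem}

\begin{proof}
The payoff of $(0,h)$ is $g(TS)/T\ge0$, so $(0,h)\in\Gamma(K)$. Let $\nu$ be the signed measure whose atoms are the jumps of $p$. It has total mass $0$, and $p(k)=\int(s-k)^+\nu(ds)$. By (a) and $T\ge m+3$, the measure $\mu:=\mu_0+\nu/T$ is a probability measure on $[0,T]$ with $\int g\,d\mu=0$. Also $c_i=T^{-1}\int(s-k_i)^+\mu(ds)$, and this expression is convex in $k_i$.

Let $(a',h')\in\Gamma(K)$. Integrating its payoff at $S=s/T$ against $\mu$ gives $a'+\sum_ih_i'c_i\ge0$. Hence
\[
f(\pi,a',h')\ge-\sum_ih_i'(c_i-\pi_i)\ge-\sum_i|c_i-\pi_i|.
\]
For $(0,h)$ both inequalities are equalities, by $\int g\,d\mu=0$ and by (b). Finally, $\int g\,d\mu_0=0$ gives $f(\pi,0,h)=T^{-2}\sum_ih_i\beta_i$.
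\end{proof}

\begin{lem}[The payoff]\label{lem_payoff}
Let Assumption~\ref{asu_F} hold. Define $h_{[j,t]}:=e_t$ at all indices which are not pivots. At the pivots set
\[
h_0:=\tfrac12-w_0-\tfrac12\sigma_1F_1,\qquad h_{[m+1,30]}:=w_m,\qquad h_T:=\tfrac12,
\]
and, for $j\le m$,
\begin{equation}\label{eq_positions}
\big(h_{[j,30]},h_{[j,35]}\big):=\begin{cases}\big(w_{j-1}+\frac{11}2F_j,\;1-6F_j\big)&\text{if }\sigma_j=1,\\[2pt]\big(w_{j-1}-\frac32F_j,\;1\big)&\text{if }\sigma_j=-1.\end{cases}
\end{equation}
Then $h\in[-1,1]^N$. The function $g(s)=\sum_ih_i(s-k_i)^+$ is nonnegative, vanishes outside $[0,T]$, and vanishes on
\[
Z:=J\cup\{[j,33]\mid j\le m,\ \sigma_j=1\}.
\]
If $0<F_j<1/10$ for all $j\le m$, then $g$ has no other zeros in $[0,T]$.
\end{lem}

\begin{proof}
The bounds on $h$ follow from $w_j\in[0,1/20]$ and $F_j\in[0,1/10]$. We construct $g$ block by block and then compute its jumps.

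For $w\in[0,1/20]$ put $\theta:=\frac34-15w$. Let $t_l:=l+\theta$ for $l\in\{1,3\}$ and $t_l:=l$ for the other $l\in\{0,\dots,45\}$. Let $G_w$ be the continuous function on $[0,45]$ with $G_w(0)=0$ whose slope on $[t_l,t_{l+1}]$ is
\[
\tfrac12(-1)^l+2\cdot\mathbf 1_{\{l\in\{1,3\}\}}-w\quad(0\le l\le29),\qquad-\tfrac12(-1)^l-2\cdot\mathbf 1_{\{l=31\}}\quad(30\le l\le44).
\]
For $1\le l\le44$ its jump at $t_l$ is $e_l$, except that its jump at $30$ is $w$.

On $[0,4]$ all slopes are at least $9/20$, and $G_w(4)=4-2\theta-4w=\frac52+26w$. On $[4,30]$ we have $G_w(t)\ge\frac52+(30-t)w$, with equality at even integers. The values at $30,31,32,33$ are $\frac52,2,\frac12,0$. On $[33,45]$ the function oscillates between $0$ at odd integers and $\frac12$ at even integers. In particular,
\begin{equation}\label{eq_G}
G_w(t)\ge\tfrac t{12}\text{ on }[0,30],\qquad G_w(t)\ge\tfrac{33-t}2\text{ on }[30,33],\qquad G_w\ge0\text{ on }[33,45].
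\end{equation}
Next, define the continuous functions
\[
U_{-1}(t):=\begin{cases}t/2,&0\le t\le30,\\45-t,&30\le t\le45,\end{cases}\qquad
U_1(t):=\begin{cases}-t/2,&0\le t\le30,\\5(t-33),&30\le t\le35,\\45-t,&35\le t\le45.\end{cases}
\]
Let $F\in[0,1/10]$ and $\sigma\in\{\pm1\}$. By \eqref{eq_G}, the function $G_w+FU_\sigma$ is nonnegative. It vanishes at $0$ and $45$, and also at $33$ if $\sigma=1$. If $0<F<1/10$, it has no other zeros. The zeros of $G_w$ in $[0,35]$ are $0$, $33$, and $35$.

Set $g([j,t]):=G_{w_{j-1}}(t)+F_jU_{\sigma_j}(t)$ on $[0,T]$, and $g:=0$ elsewhere. Since $F_{m+1}=0$, this function is continuous, and it has the asserted sign and zeros. Its jump at $45j$, $1\le j\le m$, is
\[
\big(\tfrac12-w_j-\tfrac12\sigma_{j+1}F_{j+1}\big)-\big(-\tfrac12-F_j\big)=1=e_{45}
\]
by \eqref{eq_F}. Its jumps at $0$ and $T$ are $h_0$ and $h_T$. Inside a block, $U_{-1}$ has the single jump $-\frac32$ at $30$, while $U_1$ has the jumps $\frac{11}2$ at $30$ and $-6$ at $35$. As $e_{35}=1$, this gives \eqref{eq_positions}. Thus $g$ has jump $h_i$ at $k_i$ and no other jumps, so $g(s)=\sum_ih_i(s-k_i)^+$.
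\end{proof}

\begin{lem}[The price curve]\label{lem_curve}
Let Assumption~\ref{asu_F} hold, and let $z_j:=2^{1-j}x_j$. Define
\begin{align*}
p([j,t])&:=b_j+z_j\frac{30-t}{30}+\frac{z_j^+}{12}(t-33)^+&&\text{for }j\le m,\ 0\le t\le45,\\
p([m+1,t])&:=b_{m+1}+z_{m+1}\frac{30-t}{30}&&\text{for }0\le t\le33.
\end{align*}
Let $p=x$ on $(-\infty,0]$ and $p=0$ on $[T,\infty)$, and interpolate linearly on $[T-2,T]$. Then $|p|\le1$, and all jumps of $p$ have modulus at most $3/5$. The hypotheses of Lemma~\ref{lem_certificate} hold for this $p$, the vector $\beta$ of Section~\ref{sec_fold}, and the positions $h$ of Lemma~\ref{lem_payoff}.
\end{lem}

\begin{proof}
We have $p([1,0])=x$. For $j\le m$, \eqref{eq_iteration} gives
\begin{equation}\label{eq_y}
y_j:=p([j,45])=b_j+\tfrac12|z_j|=b_{j+1}+z_{j+1}=p([j+1,0]).
\end{equation}
So $p$ is well defined and continuous. Both defining formulas have modulus at most $b_j+|z_j|\le1$, and hence $|p|\le1$. The slopes have modulus at most $1/20$, except on $[T-2,T]$, where the bound is $1/2$. This bounds the jumps. Outside $J$ the only possible jumps are $z_j^+/12$ at $[j,33]$, $j\le m$, and such a jump is nonzero only if $\sigma_j=1$. This proves (a).

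At an index which is not a pivot, $h_i=\pm1$ and $h_i\beta_i\le-2$, so (b) follows from $|p|\le2$. At $0$, $T$, and $[j,30]$ we have $p(k_i)=\beta_i$. Finally, for $j\le m$,
\begin{equation}\label{eq_second_pivot}
p([j,35])-b_j=\tfrac16(z_j^+-z_j)\ge0.
\end{equation}
This vanishes if $\sigma_j=1$, and $h_{[j,35]}=1$ if $\sigma_j=-1$. Thus (b) holds at every index.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_main}}
\begin{proof}
Let $h$, $g$, and $p$ be as in Lemmas~\ref{lem_payoff} and~\ref{lem_curve}.

(i) By Lemma~\ref{lem_certificate}, $T^2V=\sum_ih_i\beta_i$. The indices which are not pivots contribute $-(86m+66)-\rho$. By \eqref{eq_positions}, the two pivots of block $j\le m$ contribute
\[
b_j\big(1+w_{j-1}+F_j(\tfrac12\sigma_j-1)\big).
\]
The remaining pivots contribute $x(\frac12-w_0-\frac12\sigma_1F_1)+w_mb_{m+1}$. With $y_0:=x$, \eqref{eq_y} reads $y_j=b_j+\frac12\sigma_j(y_{j-1}-b_j)$, that is, $b_j(\frac12\sigma_j-1)=\frac12\sigma_jy_{j-1}-y_j$. By \eqref{eq_F}, the terms containing the $F_j$ therefore sum to
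\[
-\tfrac12\sigma_1F_1y_0+\sum_{j=1}^mF_j\big(\tfrac12\sigma_jy_{j-1}-y_j\big)=\sum_{j=1}^my_j\big(\tfrac12\sigma_{j+1}F_{j+1}-F_j\big)=-\sum_{j=1}^mw_jy_j.
\]
Since $b_1=0$, the pivots contribute in total
\[
\frac x2+\sum_{j=1}^mb_j-\sum_{j=0}^mw_j(y_j-b_{j+1}).
\]
As $y_j-b_{j+1}=2^{-j}x_{j+1}$, this proves \eqref{eq_value}.

(ii) Here $w_{m-1}=F_m=1/20$, so $h_{i_*}=h_*$ by \eqref{eq_positions}. We claim that $(0,h)$ remains optimal when $\beta_{i_*}$ is replaced by $\beta_{i_*}+u$ with $|u|\le|z_m|/7$.

Define a continuous function $r$ which vanishes outside $[45(m-1),T]$ by
\begin{align*}
r([m,t])&:=\frac t{30}-\frac7{12}\,\mathbf 1_{\{\sigma_m=1\}}(t-33)^+&&(0\le t\le45),\\
r([m+1,t])&:=r(45m)\,\frac{30-t}{30}&&(0\le t\le33),
\end{align*}
and by linear interpolation on $[T-2,T]$. Then $|r|\le11/2$, and the slopes of $r$ have modulus at most $11/20$. Since $|u|\le1/7$, the function $\tilde p:=p+ur$ satisfies $|\tilde p|\le2$, and its jumps have modulus at most $\frac35+\frac{11}{70}<1$. At all pivots other than $[m,30]$ and $[m,35]$ it agrees with $p$, and $\tilde p([m,30])=b_m+u$.

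If $\sigma_m=1$, then $\tilde p([m,35])=b_m$. The only jump outside $J$ that changes is the one at $[m,33]\in Z$, and it becomes $(z_m-7u)/12\ge0$. If $\sigma_m=-1$, no jump outside $J$ changes, $h_{[m,35]}=1$, and $\tilde p([m,35])-b_m=(|z_m|+7u)/6\ge0$. In both cases $\tilde p$ satisfies (a) and (b) for the modified $\beta$, and Lemma~\ref{lem_certificate} proves the claim.

Now let $(a',h')$ be $\eta$-optimal for $\pi$. Comparing it with $(0,h)$ at the modified prices gives
\[
0\le f(\pi,a',h')-f(\pi,0,h)+T^{-2}u\,(h'_{i_*}-h_*)\le\eta+T^{-2}u\,(h'_{i_*}-h_*).
\]
The choices $u=\pm|z_m|/7=\pm2^{1-m}|x_m|/7$ yield (ii).

(iii) The strikes are equally spaced, so $h_i=g(i+1)-2g(i)+g(i-1)$. For every convex sequence $c'$, summation by parts gives
\[
\sum_{i=0}^Th_ic_i'=\sum_{i=1}^{T-1}g(i)\,(c'_{i+1}-2c'_i+c'_{i-1})\ge0.
\]
Therefore
\[
\sum_i|c_i'-\pi_i|\ge\sum_ih_i(c_i'-\pi_i)\ge-\sum_ih_i\pi_i=-V(K,\pi).
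\]
The sequence $c$ of Lemma~\ref{lem_certificate} attains this bound. Hence every minimizer $c'$ is affine between consecutive zeros of $g$, and satisfies $c_i'=\pi_i$ whenever $|h_i|<1$.

By Remark~\ref{rem_F} and Lemma~\ref{lem_payoff}, the zeros of $g$ in $[0,T]$ are exactly the points of $Z$. Moreover, $|h_i|<1$ at $0$, at $T$, at every $[j,30]$, and at every $[j,35]$ with $\sigma_j=1$. These conditions determine $c'$ from left to right, starting with $c_0'=\pi_0$. Indeed, the values at the start of a block and at local position $30$ determine $c'$ up to the next zero of $g$. If that zero is at local position $33$, the value at local position $35$ determines the rest of the block. Thus $c'=c$. Since $i_*+5=[m,35]$ and $x_m\ne0$, \eqref{eq_second_pivot} shows that $c_{i_*+5}=\pi_{i_*+5}$ if and only if $x_m>0$.
\end{proof}

\end{document}
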